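\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Symmetric Sub-Weibull Tensors]{Sharp Concentration for Euclidean Functions of Symmetric Sub-Weibull Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $x\in\R^n$ have independent, centered, unit-variance coordinates whose $\psi_\alpha$ norms, $0<\alpha\le2$, are bounded by a sufficiently large constant, and let $\theta=x/|x|$. We show that the largest possible $L^p$ fluctuation of $|A\theta^{\otimes d}|$, over all such vectors and all contractions $A$ into a Hilbert space, is of order
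\[
\min\Big\{1,\ \sqrt{d/n}\;p^{1/\alpha}+(d/n)\sqrt p\,(\log n)^{2/\alpha}\Big\}
\]
for all $n\ge2$, $d\ge1$ and $p\ge2$. The second term is forced by the distance to the span of the sign tensors. It overtakes the spherical standard deviation at degree $n/(\log n)^{4/\alpha}$ and destroys concentration at degree $n/(\log n)^{2/\alpha}$. For $1\le\alpha\le2$ and deviations up to $n^{d/2}$, we also obtain matching worst-case tail bounds for $|Ax^{\otimes d}|$. The proofs use no decoupling.
\end{abstract}

\maketitle

\section{Introduction}

A Euclidean function is a function of the form $f(T)=|AT|$, where $A$ is a linear map into a Hilbert space. Its Lipschitz constant is $L=\|A\|_{op}$. Vershynin \cite{Vershynin} proved that such a function of a \textbf{simple random tensor}
\[
X=x_1\otimes\cdots\otimes x_d
\]
fluctuates on a scale of at most $L\sqrt{dn^{d-1}}$, when the $nd$ coordinates of the factors $x_k\in\R^n$ are independent, standardized and sub-gaussian. For sub-Weibull coordinates of index $\alpha\in[1,2]$, Zhao \cite[Theorem 6.1]{Zhao} states the bound
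\begin{equation}\label{eq:zhao}
\P\big(\big|f(X)-\|f(X)\|_{L^2}\big|\ge sLn^{d/2}\big)
\le2\exp\Big(-c\min\Big\{\frac{ns^2}{d},\Big(\frac{ns^2}{d}\Big)^{\alpha/2}\Big\}\Big),
\end{equation}
up to an additive error term.

\subsection{Repeated factors}
Both papers leave open the case of the \textbf{symmetric tensor} $x^{\otimes d}$, in which one vector fills every slot. Decoupling is expected to cost a factor exponential in $d$, and \cite[Section 7.2]{Zhao} asks for a treatment of the heavy-tailed case that avoids it. How far can \eqref{eq:zhao} be carried in this direction?

One obstruction is easy to see. For Gaussian $x$ and $d\le\sqrt n$, the length $|x|^d$ has relative fluctuations $d/\sqrt n$, whereas \eqref{eq:zhao} allows only $\sqrt{d/n}$. The length is a single scalar, however, and dividing by it leaves the tensor $\theta^{\otimes d}$ with $\theta=x/|x|$. If $\theta$ is uniform on the sphere, L\'evy's inequality gives the scale $\sqrt{d/n}$ for every degree. We show that for sub-Weibull coordinates this scale survives up to almost linear degree, where a second obstruction appears, and that there is no third one.

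\subsection{New results}
Let $x$ have independent, centered, unit-variance coordinates with $\|x_i\|_{\psi_\alpha}\le K$, where $0<\alpha\le2$. In the lower bounds, $K$ is assumed to exceed a constant depending on $\alpha$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for all $n\ge2$, $d\ge1$ and $p\ge2$,
\begin{equation}\label{eq:main}
\sup\big\|f(\theta^{\otimes d})-\|f(\theta^{\otimes d})\|_{L^2}\big\|_{L^p}
\asymp\min\Big\{1,\ \sqrt{\frac dn}\,p^{1/\alpha}+\frac dn\sqrt p\,(\log n)^{2/\alpha}\Big\}.
\end{equation}
The supremum runs over all such $x$ and all Euclidean functions with $L\le1$, and the constants depend only on $\alpha$ and $K$. In particular, for $n\ge3$ the worst-case standard deviation is of order
\begin{equation}\label{eq:regimes}
\begin{cases}
\sqrt{d/n}, & d\le n/(\log n)^{4/\alpha},\\
(d/n)(\log n)^{2/\alpha}, & n/(\log n)^{4/\alpha}\le d\le n/(\log n)^{2/\alpha},\\
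1, & d\ge n/(\log n)^{2/\alpha}.
\end{cases}
\end{equation}
In the first regime, \eqref{eq:zhao} holds for $X=(\sqrt n\,\theta)^{\otimes d}$ with no error term. It fails when $n/(\log n)^{4/\alpha}\ll d\ll n$, even for $\alpha=2$. The counterexample is the distance to the span of the tensors $\varepsilon^{\otimes d}$, $\varepsilon\in\{-1,1\}^n$, under a four-point coordinate law that depends on $n$.

Our second result (Theorem~\ref{thm:unnormalized}) restores the length. For $1\le\alpha\le2$, $0\le s\le1$ and $X=x^{\otimes d}$,
\begin{equation}\label{eq:unnorm}
\P\big(\big|f(X)-\|f(X)\|_{L^2}\big|\ge sLn^{d/2}\big)
\le2\exp\Big(-c\min\Big\{\frac{ns^2}{d^2},\Big(\frac{ns^2}{d}\Big)^{\alpha/2}\Big\}\Big),
\end{equation}
and the exponent is optimal up to constants. So the heavy-tailed term of \eqref{eq:zhao} is exactly right for symmetric tensors, while the Gaussian term loses one factor of $d$.

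\subsection{Related results}
The closest work is that of Hu \cite{Hu}, who treats all convex $L$-Lipschitz functions of $x^{\otimes d}$ for sub-gaussian coordinates. For $p\le cn/d^2$, the sharp bound obtained there for the $L^p$ fluctuation is
\[
CLn^{(d-1)/2}\Big(d\sqrt p+\sqrt{dp\log(e+n/p)}\Big).
\]
Hu separates changes of length from changes of direction, proves that the term $d\sqrt p$ is necessary, and sets Euclidean functions aside for separate treatment. At $\alpha=2$, inequality \eqref{eq:unnorm} removes the logarithmic term for these functions. Estimate \eqref{eq:main} remains informative far beyond $d=\sqrt n$, where general convex functions cease to concentrate even for random signs (see the remark after Theorem~\ref{thm:upper}).

For fixed degree, the polynomial inequalities of Adamczak and Wolff \cite{AW} and of G\"otze, Sambale and Sinulis \cite{GSS} apply to $f^2$, with constants depending on $d$. Independent factors are studied further in \cite{BKW,Sambale}. Variance bounds for quadratic forms in the square-free part of $x^{\otimes d}$ were developed for the Marchenko--Pastur law by Bryson, Vershynin and H.~Zhao \cite{BVZ} and by Yaskov \cite{Yaskov}. Laws with one rare large value were used by Huang and Tikhomirov \cite{HT}, and then in \cite{Hu}, to force logarithms in convex concentration. Our example uses a law of this kind with a different test function.

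\subsection{Our approach}
We first replace the degree by a Poisson variable. The classical factorization of coherent states in Fock space \cite{Bargmann} then turns a Euclidean function of $\theta^{\otimes d}$ into a Euclidean function of
\[
\phi(x_1)\otimes\cdots\otimes\phi(x_n),
\]
where $\phi$ is a curve of speed $\sqrt{2d/n}$ on the unit sphere of $\ell_2$. This is a simple tensor with one independent factor for each \emph{coordinate} of $x$.

Next we condition on a rare event and let the conditioned law relax by resampling coordinates. Controlling such a flow by its entropy dissipation is an idea of Otto and Villani \cite{OV}; see Erbar and Maas \cite{EM} for Markov chains. The main new step is a \textbf{one-coordinate inequality}. It bounds the effect of resampling $x_i$ using only the part of the gradient that is orthogonal to the factor $\phi(x_i)$. These $n$ parts are mutually orthogonal, so Bessel's inequality sums them without loss.

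\subsection{Organization}
Section 2 fixes notation. Section 3 proves the one-coordinate inequality. Section 4 contains the Poisson factorization and the geometric estimate behind the counterexample. Section 5 analyzes the resampling flow, and Section 6 states and proves the main theorems.

\section{The Probabilistic Setting}

All Hilbert spaces are real, and $|\cdot|$ denotes their norms. Throughout, $n\ge2$ and $0<\alpha\le2$. Unless stated otherwise, $c,C>0$ depend only on $\alpha$ and $K$ and may change from line to line.

\begin{definition}[Admissible Vectors]
Put $\|\xi\|_{\psi_\alpha}=\inf\{a>0:\E\exp(|\xi/a|^\alpha)\le2\}$. A random vector $x\in\R^n$ is \emph{$(\alpha,K)$-admissible} if its coordinates are independent and satisfy $\E x_i=0$, $\E x_i^2=1$ and $\|x_i\|_{\psi_\alpha}\le K$. Its \emph{direction} is $\theta=x/|x|$, with $\theta=0$ when $x=0$.
\end{definition}

\begin{remark}
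We use two known bounds on the length of an admissible vector \cite[Theorem 1.1 and Proposition 2.2]{Sambale}. For all $t\ge0$,
\begin{align}
\P\big(\big||x|^2-n\big|\ge t\big)&\le2\exp\big(-c\min\{t^2/n,\,t^{\alpha/2}\}\big),\label{eq:square}\\
\P\big(\big||x|-\sqrt n\big|\ge t\big)&\le2\exp(-ct^\alpha).\label{eq:length}
\end{align}
No result of \cite{Zhao} is used in our proofs.
\end{remark}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $x$ be $(\alpha,K)$-admissible. There is an $(\alpha,C)$-admissible vector $z$ such that $|z_i|\le C(\log n)^{1/\alpha}$ for all $i$ and $\big\||x-z|\big\|_{L^p}\le Cp^{1/\alpha}$ for all $p\ge2$.
\end{lemma}

\begin{proof}
Let $h_0=C_0(\log n)^{1/\alpha}$ and $y_i=x_i\mathbf 1_{\{|x_i|>h_0\}}$. Since $\P(|x_i|>h_0)\le2n^{-(C_0/K)^\alpha}$, the Cauchy--Schwarz inequality gives, for $C_0$ large,
\[
\E\exp\big(|y_i|^\alpha/(2K^\alpha)\big)\le1+\frac1n,\qquad \E y_i^2\le\frac1{4n}.
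\]
As $|y|^\alpha\le\sum_i|y_i|^\alpha$, we get $\E\exp(|y|^\alpha/(2K^\alpha))\le e$, and so $\||y|\|_{L^p}\le Cp^{1/\alpha}$.

The standard deviation $\sigma_i$ of $x_i-y_i$ satisfies $|\sigma_i-1|\le1/(2\sqrt n)$. Set $z_i=(x_i-y_i+\E y_i)/\sigma_i$. This variable is centered, has unit variance, and satisfies $|z_i|\le2\min\{|x_i|,h_0\}+1$. Finally,
\[
|x-z|\le|x|/\sqrt n+2|y|+1,
\]
and each term on the right has $L^p$ norm at most $Cp^{1/\alpha}$.
\end{proof}

\begin{definition}[Slow Curves]
Let $\tau>0$. A \emph{$\tau$-curve} is a $C^2$ map $\phi$ from $\R$ to a Hilbert space $\cK$ with
\[
|\phi|=1,\qquad|\phi'|\le\tau,\qquad|\phi''|\le2\tau^2.
\]
\end{definition}

\section{Quadratic Forms in One Coordinate}

This section measures how the mean of a quadratic form along a slow curve responds to a change of law. Let $\mu$ be the law of a centered, unit-variance variable with $\psi_\alpha$ norm at most $K$, and suppose that $\mu$ is supported in $[-h,h]$. Necessarily $h\ge1$. Let $\nu=u\mu$ be a probability measure whose density $u$ is bounded away from $0$ and $\infty$. Put
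\begin{equation}\label{eq:W}
D_\kappa=\int|u-1|\,|\log u|^\kappa\,d\mu,\qquad
W=\tau^2(D_1+D_{2/\alpha})+\tau^4h^4D_1.
\end{equation}

\begin{proposition}[The One-Coordinate Inequality]\label{prop:one}
There is $c_0=c_0(\alpha,K)\in(0,1]$ with the following property. Let $\phi$ be a $\tau$-curve with $\tau+\tau^2h^2\le c_0$, and let $M$ be a self-adjoint operator on $\cK$ with $0\le M\le I$. Define
\[
G(\xi)=\ip{M\phi(\xi)}{\phi(\xi)},\qquad\Gamma(\xi)=M\phi(\xi)-G(\xi)\phi(\xi).
\]
Then
\[
\Big|\int G\,d\nu-\int G\,d\mu\Big|\le C\sqrt W\,\|\Gamma\|_{L^2(\nu)}+CW.
\]
\end{proposition}

\begin{proof}
Write $D=D_1+D_{2/\alpha}$. We start with the estimate
\begin{equation}\label{eq:eta}
\eta:=\int(1+\xi^2)|u-1|\,d\mu\le C(\sqrt D+D).
\end{equation}
Let $S=\{\xi:u(\xi)\le2\exp(|\xi|^\alpha/(2K^\alpha))\}$. Since $|\log u|\ge|u-1|/(u+1)$, the integral over $S$ is at most
\[
\Big(\int\frac{(u-1)^2}{u+1}\,d\mu\Big)^{1/2}\Big(\int_S(1+\xi^2)^2(u+1)\,d\mu\Big)^{1/2}\le C\sqrt{D_1}.
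\]
Outside $S$ we have $1+\xi^2\le C(\log u)^{2/\alpha}$, so the remaining integral is at most $CD_{2/\alpha}$. This proves \eqref{eq:eta}. Fix $c_1\in(0,1]$ so small that $D<c_1$ implies $\eta\le1/4$.

\emph{Case 1: $D\ge c_1$.} Since $\phi'\perp\phi$, we have $G'=2\ip{\Gamma}{\phi'}$. Also $|G''|\le2|\phi'|^2+2|\phi''|\le6\tau^2$. Taylor's formula gives
\[
|G(\xi)-G(\xi')|\le2\tau|\Gamma(\xi)|\,|\xi-\xi'|+3\tau^2(\xi-\xi')^2.
\]
Take $\xi\sim\nu$ and $\xi'\sim\mu$ independent. Then $\E(\xi-\xi')^2\le2+\eta\le CD$. The claim follows from the Cauchy--Schwarz inequality, because $\tau^2D\le W$.

\emph{Case 2: $D<c_1$.} Let $\pi$ be the probability measure proportional to $\min\{u,1\}\mu$. As $\eta\le1/4$, we have $\pi\le2\mu$ and $\pi\le2\nu$. Moreover, the mean of $\pi$ is at most $1/3$ in absolute value and its variance is at least $1/2$. Let $\ell$ be the increasing affine function with $\int\ell\,d\pi=0$ and $\int\ell^2d\pi=1$, so that $|\ell(\xi)|\le C(1+|\xi|)$. Decompose
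\[
\phi=a+\ell b+q,\qquad a=\int\phi\,d\pi,\qquad b=\int\ell\phi\,d\pi.
\]
Then $\int q\,d\pi=\int\ell q\,d\pi=0$. The remainder $R(\xi)=\phi(\xi)-\phi(0)-\xi\phi'(0)$ satisfies $|R(\xi)|\le\tau^2\xi^2$, and
\[
b=\int\ell\,(\phi-\phi(0))\,d\pi,\qquad q=R-\int R\,d\pi-\ell\int\ell R\,d\pi.
\]
Since $\pi\le2\mu$, it follows that
\begin{equation}\label{eq:bq}
|b|\le C\tau,\qquad|q(\xi)|\le C\tau^2(1+\xi^2).
\end{equation}

Now center the operator. Put $N=M-(\int G\,d\pi)I$ and $G_0=\ip{N\phi}{\phi}=G-\int G\,d\pi$. Then $\|N\|_{op}\le1$, and $N\phi=\Gamma+G_0\phi$ with $\Gamma\perp\phi$. We can therefore compute $\gamma:=\|N\phi\|_{L^2(\pi)}$ in two ways:
\begin{equation}\label{eq:gamma}
\gamma^2=\|\Gamma\|_{L^2(\pi)}^2+\|G_0\|_{L^2(\pi)}^2=|Na|^2+|Nb|^2+\|Nq\|_{L^2(\pi)}^2.
\end{equation}
Expand
\[
G_0-\ip{Na}{a}=2\ell\ip{Na}{b}+\ell^2\ip{Nb}{b}+2\ip{Na+\ell Nb}{q}+\ip{Nq}{q}.
\]
Using \eqref{eq:bq}, the bounds $|Na|,|Nb|\le\gamma$, and $\tau h\le1$, we obtain for $|\xi|\le h$
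\begin{equation}\label{eq:point}
|G_0(\xi)-\ip{Na}{a}|\le C\gamma\tau(1+\xi^2)+C\tau^2h^2|Nq(\xi)|.
\end{equation}

We use \eqref{eq:point} twice. First, $G_0$ has mean zero under $\pi$, so
\[
\|G_0\|_{L^2(\pi)}\le\|G_0-\ip{Na}{a}\|_{L^2(\pi)}\le C(\tau+\tau^2h^2)\gamma\le\gamma/2
\]
if $c_0$ is small. By \eqref{eq:gamma} and $\pi\le2\nu$, this yields
\begin{equation}\label{eq:absorb}
\gamma\le2\|\Gamma\|_{L^2(\nu)}.
\end{equation}
Second, $u-1$ has mean zero under $\mu$, so \eqref{eq:point} and \eqref{eq:eta} give
\[
\Big|\int G\,(u-1)\,d\mu\Big|\le C\gamma\tau\sqrt D+C\tau^2h^2\int|Nq|\,|u-1|\,d\mu.
\]
On $\{1/2\le u\le2\}$ we have $\mu\le2\pi$ and $(u-1)^2\le3|u-1||\log u|$. This set therefore contributes at most $C\gamma\sqrt{D_1}$ to the last integral. On its complement, $|\log u|\ge\log2$ and $|Nq|\le C\tau^2h^2$, so the contribution is at most $C\tau^2h^2D_1$. The total is at most $C\gamma\sqrt W+CW$, and \eqref{eq:absorb} completes the proof.
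\end{proof}

\begin{remark}
The support bound $h$ enters $W$ only through $\ip{Nq}{q}$, the one term in which neither vector belongs to the affine part of the curve. This term is the source of the logarithm in \eqref{eq:main}.
\end{remark}

\section{Geometry of Symmetric Tensors}

Both results of this section are deterministic. The first serves the upper bound and the second serves the lower bound.

\begin{proposition}[Poisson Factorization]\label{prop:poisson}
Let $\tau=\sqrt{2d/n}$. There are a $\tau$-curve $\phi:\R\to\ell_2$ and a $\tau$-Lipschitz function $w:[0,\infty)\to[0,1]$ with $w(\sqrt n)\ge1/2$ such that the following holds. The map $\Psi(x)=\phi(x_1)\otimes\cdots\otimes\phi(x_n)$ is $\tau$-Lipschitz, and for every linear contraction $A$ from $(\R^n)^{\otimes d}$ to a Hilbert space there is a linear contraction $\widetilde A$ from $\ell_2^{\otimes n}$ to a Hilbert space with
\begin{equation}\label{eq:poisson}
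|\widetilde A\Psi(x)|=w(|x|)\,|A\theta^{\otimes d}|\qquad\text{for all }x\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
\phi(\xi)=e^{-\tau^2\xi^2/2}\Big(\frac{(\tau\xi)^k}{\sqrt{k!}}\Big)_{k\ge0},\qquad
\Xi(x)=e^{-\tau^2|x|^2/2}\bigoplus_{k\ge0}\frac{\tau^kx^{\otimes k}}{\sqrt{k!}}\in\bigoplus_{k\ge0}(\R^n)^{\otimes k}.
\]
We have $\ip{\phi(\xi)}{\phi(\xi')}=e^{-\tau^2(\xi-\xi')^2/2}$. This identity and its derivatives give $|\phi|=1$, $|\phi'|=\tau$ and $|\phi''|=\sqrt3\,\tau^2$. Furthermore,
\[
\ip{\Psi(x)}{\Psi(y)}=e^{-\tau^2|x-y|^2/2}=\ip{\Xi(x)}{\Xi(y)}.
\]
The first equality shows that $\Psi$ is $\tau$-Lipschitz. The two together show that $\Psi(x)\mapsto\Xi(x)$ extends to a linear isometry $U$ on the closed span of the vectors $\Psi(x)$. Extend $U$ by zero on the orthogonal complement.

Let $A'$ act on the $k$-th summand as $A\otimes I^{\otimes(k-d)}$ if $k\ge d$ and as zero otherwise, with different summands mapped to orthogonal spaces. Then $\widetilde A=A'U$ is a contraction, and \eqref{eq:poisson} holds with
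\[
w(r)^2=e^{-\tau^2r^2}\sum_{k\ge d}\frac{(\tau r)^{2k}}{k!}.
\]
Taking $A=I$ and $x=re_1$ in \eqref{eq:poisson} shows that $w$ is $\tau$-Lipschitz. Finally, $w(\sqrt n)^2$ is the probability that a Poisson variable of mean $2d$ is at least $d$. By Cantelli's inequality, this is at least $1-2d/(2d+d^2)\ge1/3$.
\end{proof}

\begin{remark}
Keeping only the summand $k=d$ would lose a factor of at least order $d^{1/4}$. All the summands $k\ge d$ can be used because tensoring with a unit vector preserves a Hilbert norm.
\end{remark}

\begin{proposition}[Distance to the Sign Tensors]\label{prop:dist}
Let $2\le d\le n$ and $V=\operatorname{span}\{\varepsilon^{\otimes d}:\varepsilon\in\{-1,1\}^n\}$. For a unit vector $\theta\in\R^n$, put $\rho=\big(\sum_i(\theta_i^2-1/n)^2\big)^{1/2}$. Then
\[
\operatorname{dist}(\theta^{\otimes d},V)\ge\frac{d\rho}{d\rho+3}.
\]
\end{proposition}

\begin{proof}
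Assume $\rho>0$. Regard $\Delta=\operatorname{diag}(\theta_i^2-1/n)$ as a $2$-tensor, and let $S$ be the average of $\Delta\otimes\theta^{\otimes(d-2)}$ over all permutations of the $d$ slots. For $y\in\R^n$,
\[
\ip{S}{y^{\otimes d}}=\ip{\Delta y}{y}\ip{\theta}{y}^{d-2}.
\]
Since $\Delta$ is diagonal with trace zero, $S\perp V$ and $\ip{S}{\theta^{\otimes d}}=\rho^2$. The distance is thus at least $\rho^2/|S|$.

To bound $|S|$, write
\[
\Delta=\rho^2\,\theta\otimes\theta+\theta\otimes v+v\otimes\theta+\Delta',
\]
where $v\perp\theta$ and $\Delta'\in\theta^\perp\otimes\theta^\perp$ is symmetric. We have $|\Delta'|\le|\Delta|=\rho$ and
\[
|v|^2\le|\Delta\theta|^2\le\rho^2\max_i\theta_i^2\le\rho^2(\rho+1/n).
\]
Tensors that carry their $\theta^\perp$ factors in different sets of slots are orthogonal. Hence
\[
|S|^2=\rho^4+\frac{4|v|^2}{d}+\binom d2^{-1}|\Delta'|^2
\le\rho^2\Big(\rho^2+\frac{4\rho}{d}+\frac4{nd}+\frac4{d^2}\Big)\le\rho^2\Big(\rho+\frac3d\Big)^2,
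\]
which proves the claim.
\end{proof}

\section{Semigroup Analysis of Euclidean Functions}

We now pass from one coordinate to all of them. Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a product probability measure, and let $\E_i$ denote integration of the $i$-th variable against $\mu_i$.

\begin{definition}[The Resampling Flow]
Let $p\ge1$, and let $r$ be a probability density with respect to $\mu$ such that $\inf r>0$ and $r\le e^p$. For $t\ge0$ and $\kappa\ge1$, put
\[
r_t=\prod_{i=1}^n\big(e^{-t}I+(1-e^{-t})\E_i\big)r,\qquad
I_\kappa(t)=\sum_{i=1}^n\int|r_t-\E_ir_t|\,\Big|\log\frac{r_t}{\E_ir_t}\Big|^\kappa d\mu.
\]
\end{definition}

\begin{remark}
We have $\inf r\le r_t\le e^p$ and $\partial_tr_t=-\sum_i(r_t-\E_ir_t)$, and $r_t\to1$ uniformly as $t\to\infty$. These facts justify the differentiations and limits below.
\end{remark}

\begin{lemma}[Total Dissipation]\label{lem:diss}
For each $\kappa\ge1$ there is $C_\kappa$, depending only on $\kappa$, such that
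\[
\int_0^\infty I_\kappa(t)\,dt\le C_\kappa p^\kappa,\qquad\int_0^\infty\sqrt{I_\kappa(t)}\,dt\le C_\kappa p^{\kappa/2}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(v)=-\int_0^v(p-\log y)^\kappa dy$ for $0<v\le e^p$. Its derivative is increasing. Since $|a^\kappa-b^\kappa|\ge|a-b|^\kappa$ for $a,b\ge0$, we have $|\Phi'(v)-\Phi'(v')|\ge|\log(v/v')|^\kappa$. The function $\Phi'(\E_ir_t)$ does not depend on the $i$-th variable, so
\[
-\frac d{dt}\int\Phi(r_t)\,d\mu=\sum_i\int\big(\Phi'(r_t)-\Phi'(\E_ir_t)\big)(r_t-\E_ir_t)\,d\mu\ge I_\kappa(t).
\]
Integrating in $t$ and using $\Phi\le0$ gives the first bound:
\[
\int_0^\infty I_\kappa\,dt\le-\Phi(1)=\int_0^\infty(p+y)^\kappa e^{-y}\,dy\le C_\kappa p^\kappa.
\]

For the second bound, let $H(t)=\int r_t\log r_t\,d\mu$. Then $H(0)\le p$, and the same computation gives $H'=-I_1$. By the subadditivity of entropy \cite[Chapter 4]{BLM} and then Jensen's inequality,
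\[
H(t)\le\sum_i\int r_t\log\frac{r_t}{\E_ir_t}\,d\mu\le I_1(t).
\]
Thus $\int_T^\infty I_1\,dt=H(T)\le pe^{-T}$. The Cauchy--Schwarz inequality gives $I_\kappa\le\sqrt{I_1I_{2\kappa-1}}$. Applying it once more in $t$, and using the first bound with exponent $2\kappa-1$, we get
\[
\int_T^\infty I_\kappa\,dt\le C_\kappa p^\kappa e^{-T/2}.
\]
It remains to note that $\int_0^\infty\sqrt{I_\kappa}\,dt\le\sum_{T=0}^\infty\big(\int_T^{T+1}I_\kappa\,dt\big)^{1/2}$.
\end{proof}

\begin{theorem}[Products of Slow Curves]\label{thm:curves}
Let $z$ be $(\alpha,K)$-admissible with $|z_i|\le h$ for all $i$. Let $\phi:\R\to\cK$ be a $\tau$-curve, and let $A$ be a linear contraction from $\cK^{\otimes n}$ to a Hilbert space. Then $g=|A(\phi(z_1)\otimes\cdots\otimes\phi(z_n))|$ satisfies
\[
\big\|g-\|g\|_{L^2}\big\|_{L^p}\le C\big(\tau p^{1/\alpha}+\tau^2h^2\sqrt p\big),\qquad p\ge2.
\]
\end{theorem}

\begin{proof}
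Since $0\le g\le1$, we may assume $\tau+\tau^2h^2\le c_0$. Let $\mu$ be the law of $z$. Put $\Psi=\phi(z_1)\otimes\cdots\otimes\phi(z_n)$ and $B=A^*A$, so that $g^2=\ip{B\Psi}{\Psi}$ and $0\le B\le I$.

Let $V_i:\cK\to\cK^{\otimes n}$ be the isometry that puts its argument in slot $i$ and $\phi(z_j)$ in every other slot $j$. The operator $M_i=V_i^*BV_i$ does not depend on $z_i$ and satisfies $0\le M_i\le I$. Also $g^2=\ip{M_i\phi(z_i)}{\phi(z_i)}$. Put $\Gamma_i=M_i\phi(z_i)-g^2\phi(z_i)$. Then $V_i\Gamma_i$ is the orthogonal projection of $B\Psi$ onto $V_i(\phi(z_i)^\perp)$. These $n$ subspaces are mutually orthogonal, so
\begin{equation}\label{eq:bessel}
\sum_i|\Gamma_i|^2\le|B\Psi|^2\le g^2.
\end{equation}

Fix $p\ge1$, and run the resampling flow from a density $r$ with $\inf r>0$ and $r\le e^p$. Set $m(t)=\int g^2r_t\,d\mu$ and $u_i=r_t/\E_ir_t$. Then
\[
m'(t)=-\sum_i\int(\E_ir_t)\,\E_i\big[g^2(u_i-1)\big]\,d\mu.
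\]
With the other variables frozen, $u_i$ is a probability density with respect to $\mu_i$. Let $W_i$ be the corresponding quantity \eqref{eq:W}. Proposition~\ref{prop:one} gives
\[
\big|\E_i[g^2(u_i-1)]\big|\le C\sqrt{W_i}\,\big(\E_i[u_i|\Gamma_i|^2]\big)^{1/2}+CW_i.
\]
Multiply by $\E_ir_t$, integrate, and sum over $i$. By the Cauchy--Schwarz inequality and \eqref{eq:bessel},
\[
|m'|\le C\sqrt{Jm}+CJ,\qquad J:=\sum_i\int W_i\,\E_ir_t\,d\mu=\tau^2(I_1+I_{2/\alpha})+\tau^4h^4I_1.
\]
Let $\epsilon=\epsilon(p)=\tau p^{1/\alpha}+\tau^2h^2\sqrt p$. Lemma~\ref{lem:diss} gives $\int_0^\infty J\,dt\le C\epsilon^2$ and $\int_0^\infty\sqrt J\,dt\le C\epsilon$. Since
\[
\Big|\frac d{dt}\sqrt{m+\epsilon^2}\Big|\le C\sqrt J+\frac{CJ}{\epsilon},
\]
integration from $0$ to $\infty$ yields
\begin{equation}\label{eq:transport}
\Big|\Big(\int g^2r\,d\mu\Big)^{1/2}-\|g\|_{L^2}\Big|\le C_1\epsilon(p).
\end{equation}
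Replacing $r$ by $(1-\delta)r+\delta$ and letting $\delta\to0$ extends \eqref{eq:transport} to every probability density $r\le e^p$.

If either of the events $\{\pm(g-\|g\|_{L^2})>C_1\epsilon(p)\}$ had probability at least $e^{-p}$, its normalized indicator would violate \eqref{eq:transport}. Therefore
\[
\P\big(\big|g-\|g\|_{L^2}\big|>C_1\epsilon(p)\big)\le2e^{-p}\qquad\text{for all }p\ge1.
\]
As $\epsilon(\lambda p)\le\lambda^{1/\alpha}\epsilon(p)$ for $\lambda\ge1$, integrating this tail bound proves the theorem.
\end{proof}

\section{The Main Theorems}

We first prove the two halves of \eqref{eq:main}, and then return to the unnormalized tensor. Write
\[
T_1=\sqrt{\frac dn}\,p^{1/\alpha},\qquad T_2=\frac dn\sqrt p\,(\log n)^{2/\alpha}.
\]

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $0<\alpha\le2$, $n\ge2$ and $d\ge1$. Let $\theta$ be the direction of an $(\alpha,K)$-admissible vector $x$, let $f$ be a $1$-Lipschitz Euclidean function, and put $Y=f(\theta^{\otimes d})$. Then
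\[
\big\|Y-\|Y\|_{L^2}\big\|_{L^p}\le C\min\{1,T_1+T_2\},\qquad p\ge2.
\]
If $|x_i|\le K$ for all $i$, the right side may be replaced by $C\sqrt{dp/n}$.
\end{theorem}

\begin{proof}
The left side is at most $1$ because $0\le Y\le1$. Write $f=|A\cdot|$. Take $\tau,w,\Psi,\widetilde A$ from Proposition~\ref{prop:poisson} and $z$ from Lemma~\ref{lem:trunc}, and put $g=|\widetilde A\Psi(z)|$. Since $w$ and $\Psi$ are $\tau$-Lipschitz, \eqref{eq:poisson} gives
\[
|w(\sqrt n)Y-g|\le\tau\big||x|-\sqrt n\big|+\tau|x-z|.
\]
By \eqref{eq:length} and Lemma~\ref{lem:trunc}, the right side has $L^p$ norm at most $CT_1$. Apply Theorem~\ref{thm:curves} with $h=C(\log n)^{1/\alpha}$, and recall that $w(\sqrt n)\ge1/2$. For $m=\|g\|_{L^2}/w(\sqrt n)$ we obtain $\|Y-m\|_{L^p}\le C(T_1+T_2)$. The center can be moved to $\|Y\|_{L^2}$, since $|\|Y\|_{L^2}-m|\le\|Y-m\|_{L^2}$.

For bounded coordinates, run the same argument with $z=x$, $h=K$ and $\alpha=2$. This gives the bound $C(\tau+\tau^2)\sqrt p$, which suffices if $\tau\le1$. If $\tau>1$, the claim is trivial.
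\end{proof}

\begin{remark}
For independent random signs $|x|=\sqrt n$, so $f(x^{\otimes d})$ is sub-gaussian with variance proxy $Cdn^{d-1}$ for every $d$. This is the rate of \cite{Vershynin} for independent factors.

The Hilbert structure is essential here. Let $\Sigma$ be the set of sign vectors $y$ with $|\sum_iy_i|\le\sqrt n$, and consider the $1$-Lipschitz seminorm $F(T)=\max_{y\in\Sigma}|\ip{T}{(y/\sqrt n)^{\otimes d}}|$. If $x\in\Sigma$, then $F(\theta^{\otimes d})=1$. If $|\sum_ix_i|\ge2\sqrt n$, then $x$ differs from every $y\in\Sigma=-\Sigma$ in at least $\sqrt n/2$ places, so $F(\theta^{\otimes d})\le(1-n^{-1/2})^d$. For large $n$ both events have probability bounded below. Hence $F(\theta^{\otimes d})$ has standard deviation at least $c\min\{1,d/\sqrt n\}$.
\end{remark}

The lower bounds use a simple observation about a real random variable $Y$:
\begin{equation}\label{eq:twosets}
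\P(|Y-m|\ge t)\ge\min\{\P(Y\le a),\,\P(Y\ge a+2t)\}\qquad(a,m\in\R,\ t\ge0).
\end{equation}

\begin{theorem}[Lower Bound]\label{thm:lower}
For $0<\alpha\le2$ there are $K_0,c>0$, depending only on $\alpha$, with the following property. For all $n\ge2$, $d\ge1$ and $p\ge2$, there are an $(\alpha,K_0)$-admissible vector with i.i.d.\ symmetric coordinates and a $1$-Lipschitz Euclidean function $f$ such that
\[
\inf_{m\in\R}\|f(\theta^{\otimes d})-m\|_{L^p}\ge c\min\{1,T_1+T_2\}.
\]
\end{theorem}

\begin{proof}
\emph{The term $T_1$.} Let the $x_i$ be symmetric, with $\P(|x_i|>c_\alpha t)=\frac12e^{-t^\alpha}$ for $t\ge0$, where $c_\alpha$ makes the variance one. In particular $\P(x_i=0)=1/2$. Let $f_1(T)$ be the Euclidean norm of those entries of $T$ whose multi-index contains the index $1$. Then
\begin{equation}\label{eq:f1}
f_1(y^{\otimes d})^2=|y|^{2d}-(|y|^2-y_1^2)^d.
\end{equation}
Thus $Y=f_1(\theta^{\otimes d})$ vanishes when $x_1=0$, and always $Y^2\ge\frac12\min\{1,d\theta_1^2\}$. With probability at least $e^{-p}/4$, both $|x_1|\ge c_\alpha p^{1/\alpha}$ and $\sum_{i>1}x_i^2\le2n$ hold, and then $Y\ge c\min\{1,T_1\}$. By \eqref{eq:twosets}, $\|Y-m\|_{L^p}\ge c\min\{1,T_1\}$ for every $m$.

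\emph{Reduction.} This proves the theorem if $T_1\ge1$ or $T_2\le T_1$. Otherwise $d<n$ and $\sqrt{d/n}\,(\log n)^{2/\alpha}>1$, whence
\[
p\le p^{2/\alpha}<n/d<(\log n)^{4/\alpha}.
\]
Also $T_2\le(\log n)^{2/\alpha}T_1$, so the first example suffices for bounded $n$. We may thus assume that $n$ exceeds a large constant depending on $\alpha$. In particular, $2\le d\le n$.

\emph{The term $T_2$.} Put
\[
h=\big(\tfrac12\log n\big)^{1/\alpha},\qquad\delta=\frac{16p}n,\qquad\sigma^2=\frac{1-\delta h^2}{1-\delta}.
\]
For large $n$ we have $h^2\ge2$, $\delta\le n^{-1/2}$, $24ph^2\le n$ and $0<\sigma\le1$. Let the $x_i$ be symmetric, with $|x_i|=h$ with probability $\delta$ and $|x_i|=\sigma$ otherwise. They have unit variance. Moreover $\E e^{|x_i|^\alpha}\le e+\delta\sqrt n<4$, so $\|x_i\|_{\psi_\alpha}\le2^{1/\alpha}$ by Jensen's inequality.

Let $V$ be as in Proposition~\ref{prop:dist}. The function $\operatorname{dist}(\cdot,V)$ is the norm of an orthogonal projection, so it is Euclidean and $1$-Lipschitz. Put $Y=\operatorname{dist}(\theta^{\otimes d},V)$, and let $k$ be the number of coordinates of modulus $h$.

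If $k=0$, then $\theta$ is a multiple of a sign vector and $Y=0$. This has probability $(1-\delta)^n\ge e^{-32p}$. On the other hand, Chebyshev's inequality gives $8p\le k\le24p$ with probability at least $1/2$. In that case $k\le n/2$ and $|x|^2\le2n$, so
\[
\rho^2=\sum_i\Big(\theta_i^2-\frac1n\Big)^2=k\Big(1-\frac kn\Big)\frac{(h^2-\sigma^2)^2}{|x|^4}\ge\frac{ph^4}{4n^2}.
\]
Proposition~\ref{prop:dist} then gives $Y\ge c\min\{1,T_2\}$. By \eqref{eq:twosets}, $\|Y-m\|_{L^p}\ge c\min\{1,T_2\}$ for every $m$.
\end{proof}

\begin{remark}
The case $p=2$ of Theorems~\ref{thm:upper} and~\ref{thm:lower} gives \eqref{eq:regimes}. The two thresholds have the following meaning for \eqref{eq:zhao} with $X=(\sqrt n\,\theta)^{\otimes d}$.
\begin{description}
\item[First threshold] If $d\le n/(\log n)^{4/\alpha}$, then $T_2\le T_1$ for all $p\ge2$, and Markov's inequality gives \eqref{eq:zhao} for all $s\ge0$. If $n/(\log n)^{4/\alpha}\ll d\ll n$, the second example with $p=2$ deviates from any center by much more than $\sqrt{d/n}$ with probability at least $e^{-64}$. Then \eqref{eq:zhao} fails, even with an additive error term that tends to zero.
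\item[Second threshold] The worst-case variance of $f(\theta^{\otimes d})$ tends to zero if and only if $d=o(n/(\log n)^{2/\alpha})$.
\end{description}
\end{remark}

\begin{theorem}[The Unnormalized Tensor]\label{thm:unnormalized}
Let $1\le\alpha\le2$, $n\ge2$, $d\ge1$ and $0\le s\le1$, and put
\[
\Lambda=\min\Big\{\frac{ns^2}{d^2},\Big(\frac{ns^2}d\Big)^{\alpha/2}\Big\}.
\]
For every $(\alpha,K)$-admissible $x$ and every $1$-Lipschitz Euclidean function $f$,
\[
\P\big(\big|f(x^{\otimes d})-\|f(x^{\otimes d})\|_{L^2}\big|\ge sn^{d/2}\big)\le2e^{-c\Lambda}.
\]
Conversely, if $K$ exceeds a constant depending on $\alpha$, there are such $x$ and $f$, with i.i.d.\ coordinates, for which
\[
\inf_{m\in\R}\P\big(|f(x^{\otimes d})-m|\ge sn^{d/2}\big)\ge ce^{-C\Lambda}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} By decreasing $c$, we may assume $\Lambda\ge C_2$ for a large constant $C_2\ge1$. Then $d/\sqrt n\le s/\sqrt{C_2}$. Write $f(x^{\otimes d})=n^{d/2}RY$, where $R=(|x|/\sqrt n)^d$ and $Y=f(\theta^{\otimes d})\in[0,1]$. We have
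\begin{equation}\label{eq:split}
\big|RY-\|RY\|_{L^2}\big|\le\big|Y-\|Y\|_{L^2}\big|+|R-1|+\|R-1\|_{L^2}.
\end{equation}

Since $d\le\sqrt n$, we have $T_2\le CT_1$ for all $p\ge2$. By Theorem~\ref{thm:upper} and Markov's inequality, the first term in \eqref{eq:split} is at least $s/3$ with probability at most $2\exp(-c(ns^2/d)^{\alpha/2})$.

If the second term is at least $s/3$, then $||x|^2-n|\ge ns/(6d)$. By \eqref{eq:square} and $s\ge s^2$, this has probability at most $2e^{-c\Lambda}$.

For the third term, put $\zeta=||x|-\sqrt n|$. Then $|R-1|\le(d\zeta/\sqrt n)\exp(d\zeta/\sqrt n)$. By \eqref{eq:length} and $\alpha\ge1$, we get $\|R-1\|_{L^2}\le Cd/\sqrt n\le s/3$ once $C_2$ is large. Altogether the probability is at most $4e^{-c\Lambda}$, and a further decrease of $c$ replaces $4$ by $2$.

\emph{Lower bound.} By H\"older's inequality, a nonzero centered variable $Z$ satisfies $\P(Z\ge0)\ge(\E Z^2)^2/(4\E Z^4)$. For each of the two laws used below, it follows that a nonempty sum of the variables $x_i^2-1$ is nonnegative with probability at least $c$, and likewise nonpositive.

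First let $x$ be standard Gaussian and $f=|\cdot|$, as in \cite{Hu}. Then $\P(f(x^{\otimes d})\le n^{d/2})\ge c$. Put $v=8s/d$ and $E=\{|x|^2\ge(1+v)n\}$. On $E$ we have $f(x^{\otimes d})\ge(1+2s)n^{d/2}$, because $(1+v)^d\ge1+8s\ge(1+2s)^2$. The law $Q=N(0,(1+v)I_n)$ satisfies $Q(E)\ge c$, and its relative entropy with respect to $N(0,I_n)$ is at most $nv^2/4$. The data processing inequality gives
\[
Q(E)\log\frac1{\P(E)}\le\frac{nv^2}4+\log2.
\]
Hence \eqref{eq:twosets} yields the lower bound $c\exp(-Cns^2/d^2)$. This settles the case $d>n$, where $ns^2/d^2\le1$.

For $d\le n$, take also the first example in the proof of Theorem~\ref{thm:lower}. With probability at least $c$, independently of $x_1$, we have $\sum_{i>1}x_i^2\ge n-1$. Then \eqref{eq:f1} gives
\[
f_1(x^{\otimes d})^2\ge dx_1^2(n-1)^{d-1}\ge e^{-1}dn^{d-1}x_1^2.
\]
So $f_1(x^{\otimes d})\ge2sn^{d/2}$ with probability at least $c\exp(-C(ns^2/d)^{\alpha/2})$, while $f_1(x^{\otimes d})=0$ with probability $1/2$. Apply \eqref{eq:twosets} and take the better of the two examples.
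\end{proof}

\section{Conclusion}

Two effects limit the extension of \eqref{eq:zhao} to symmetric tensors: the fluctuation of the length, and the presence of a few coordinates of size $(\log n)^{1/\alpha}$.

\subsection{Summary of contributions}
\begin{itemize}
\item \textbf{The direction.} For $0<\alpha\le2$ and $K$ large enough, \eqref{eq:main} gives the worst-case moments up to constants for all $n\ge2$, $d\ge1$ and $p\ge2$.
\item \textbf{The full tensor.} For $1\le\alpha\le2$ and deviations up to $Ln^{d/2}$, \eqref{eq:unnorm} holds and has the optimal worst-case exponent.
\end{itemize}

\subsection{Future directions}
\begin{itemize}
\item \textbf{Individual laws.} The law that forces $T_2$ depends on $n$ and $p$. For Gaussian or uniformly bounded coordinates this term is not needed. We do not know how to characterize the fixed laws for which it can be dropped.
\item \textbf{Mixed tensors.} It would be natural to determine the analogue of \eqref{eq:main} for a tensor product of several independent symmetric powers, uniformly in their number.
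\end{itemize}

\end{document}
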